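# Where Do Spare Changepoints Go?

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the large-sample posterior of a changepoint model that has a fixed number $r$ of changepoints more than the data. The answer has a phase transition in the dimension $d$ of the segment parameter. With $n$ time steps, the spare changepoints spread over the whole series if $d=1$, and stay within bounded distance of the true segment boundaries if $d\ge3$. The case $d=2$, which includes Gaussian segments with unknown mean and variance, is critical. All spare changepoints then gather in one cluster, at distance $n^U$ from a boundary, where $U$ is asymptotically $\mathrm{Beta}(2r-1,1)$. The Bayes factor against the correct model is asymptotic to a non-random multiple of $n^{-r}(\log n)^{2r-1}\log\log n$, and the constant comes from the Taylor series of the tangent. As a consequence, spare changepoints preserve the Bernstein–von Mises property exactly when $d\ge2$.

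## 1 Introduction

Bayesian analysis of a time series with regime shifts often starts by fixing the number $m$ of segments. For such models, Lim et al. (2020) sum out the changepoints differentiably in $O(mn)$ time, so that Hamiltonian Monte Carlo can be run on the segment parameters. On well-log data their sampler got stuck with $m=6$ and converged with $m=13$, which led them to suggest supplying enough changepoints. A user who follows this suggestion will often have too many, and the model must put each of them somewhere.

We ask where the posterior puts the spare changepoints, and whether they damage inference about the real regimes. For $r$ spare changepoints and segments from a $d$-parameter exponential family, our answers are as follows.

| | Position of the spare changepoints | Order of the Bayes factor against the correct model | Same parameter inference as with known changepoints? |
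|---|---|---|---|
| $d=1$ | spread over the series | $n^{-r/2}$ | no |
| $d=2$ | one cluster, $n^U$ steps from a boundary | $n^{-r}(\log n)^{2r-1}\log\log n$ | yes |
| $d\ge3$ | $O(1)$ steps from the boundaries | $n^{-r}$ | yes |

We prove a limit theorem for every row. The model in the experiments of Lim et al. lies in the critical one.

The threshold has a simple source. A superfluous segment of length $\ell$ has weight proportional to $\ell^{-d/2}e^{H}$, where $2H$ is approximately $\chi^2_d$, and $\sum_\ell\ell^{-d/2}$ changes behaviour at $d=2$. However, $e^{\chi^2_d/2}$ has infinite mean, and treating $H$ as bounded would wrongly predict a factor $(\log n)^r$ and no clustering. Our main idea is to identify the values of $H$ that the superfluous segments can attain simultaneously. They form a polytope indexed by a binary tree, and the total volume of these polytopes obeys a solvable recursion.

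We locate the spare changepoints in §2, derive the consequences for the segment parameters in §3, and discuss earlier work in §4. Two routine lemmas are proved in the Appendix.

## 2 Locating Spare Changepoints

We use the model of Lim et al. with uniform weights and conditionally independent observations. The changepoints $0=\tau_0<\dots<\tau_m=n$ are uniformly distributed. The parameters $z_{1:m}$ are independent, with a continuous positive density $p$ on $\mathcal Z$. Observations in the segment $(\tau_{i-1},\tau_i]$ have density $P(x\mid z_i)$, where
$$P(x\mid z)=\exp\big(z\cdot T(x)-\Psi(z)\big)$$
is a minimal exponential family with open natural parameter space $\mathcal Z\subseteq\mathbb R^d$.

The data are independent and come from $m^*\ge1$ *regimes* $R_a=(\tau^*_{a-1},\tau^*_a]$. The regimes have fixed parameters with $z^*_a\ne z^*_{a+1}$, and $|R_a|/n\to\alpha_a>0$. We fix $r\ge1$, take $m=m^*+r$, and let $n\to\infty$. We write $\mathbb P,\mathbb E$ for the law of the data, $\Pi$ for the posterior, and $a(j)$ for the regime of step $j$. Positive constants $c,C$ do not depend on $n$ and may change between lines. Let
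$$L\triangleq\log n,\qquad F_a\triangleq\nabla^2\Psi(z_a^*),\qquad \omega_a\triangleq\frac{(2\pi)^{d/2}\,p(z_a^*)}{\sqrt{\det F_a}} .$$
The number $\omega_a$ is invariant under smooth reparameterisation.

A *window* is a non-empty interval of time steps. For a window $J$ and changepoints $\tau$, define
$$B(J)\triangleq\int\prod_{j\in J}\frac{P(x_j\mid z)}{P(x_j\mid z^*_{a(j)})}\,p(z)\,dz,\qquad B(\tau)\triangleq\prod_iB\big((\tau_{i-1},\tau_i]\big).$$
Let $Z_m\triangleq\sum_{\tau_{0:m}}B(\tau)$ and $Q_n\triangleq Z_m/Z_{m^*}$. Then $\Pi(\tau)=B(\tau)/Z_m$, and the Bayes factor of $m$ against $m^*$ segments is
$$\binom{n-1}{m^*-1}\binom{n-1}{m-1}^{-1}Q_n=(1+o(1))\,\frac{(m-1)!}{(m^*-1)!}\,n^{-r}Q_n .$$

Next we say which changepoints are spare. The *match* of an interior true changepoint $\tau_a^*$ is the nearest $\tau_i$, the left one in a tie. Write it as $\tau^*_a+\xi_a$, and let $\|\xi\|\triangleq\max_a|\xi_a|$, which is $0$ if $m^*=1$. If $\|\xi\|\le\sqrt n$ and $n$ is large, the matches are distinct interior changepoints, and the other $r$ interior changepoints are called *spare*. Moving each match to its true changepoint then gives a *refinement* $\bar\tau$, meaning a segmentation with $m$ segments whose changepoints include $\tau^*$. The pair $(\xi,\bar\tau)$ determines $\tau$.

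A refinement is a *cluster* at a given end of $R_a$ if all its spare changepoints lie in the third of $R_a$ next to that end. In that case, let $\ell_1,\dots,\ell_r$ be the lengths of the first $r$ segments counted from that end, and let $u_i\triangleq(\log\ell_i)/L$. Define
$$\begin{aligned}\mathcal D&\triangleq\{u\in(0,1)^r\mid\text{the }u_i\text{ are distinct and }u_1\text{ is the largest}\},\\ \mathcal D_\delta&\triangleq\{u\in\mathcal D\mid 0,1,u_1,\dots,u_r\text{ are pairwise at least }\delta\text{ apart}\}.\end{aligned}$$

### 2.1 Removal of atypical changepoints

For a window $J=(s,t]\subseteq R_a$, let
$$S(J)\triangleq F_a^{-1/2}\sum_{j\in J}\big(T(x_j)-\nabla\Psi(z_a^*)\big),\qquad H(J)\triangleq\frac{|S(J)|^2}{2|J|},\qquad D(J)\triangleq\min\{t-\tau^*_{a-1},\ \tau^*_a-s\},$$
$$h(J)\triangleq1+\log\frac{D(J)}{|J|}+\log\Big(1+\log\min\Big\{|J|,\frac n{|J|}\Big\}\Big),\qquad g(J)\triangleq\Big(\frac{h(J)}{|J|}\Big)^{d/2}.$$
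The *energy* $H(J)$ measures the gain from fitting the noise in $J$, and $h(J)$ is a deterministic allowance for it. Given $K$, call $J$ *good* if $\min\{|J|,H(J)\}\le Kh(J)$. Let $\mathcal G_K$ be the event that every window contained in a regime is good. Finally, let $N_J$ be the normal law with mean $z_a^*+F_a^{-1/2}S(J)/|J|$ and covariance $(|J|F_a)^{-1}$.

**Lemma 1.** *As $K\to\infty$, $\mathbb P(\mathcal G_K)\to1$ uniformly in $n$.*

**Lemma 2.** *Fix $\delta\in(0,1)$. Uniformly over windows $J\subseteq R_a$ with $|J|\ge n^\delta$,*
$$B(J)=(1+o_{\mathbb P}(1))\,\omega_a|J|^{-d/2}e^{H(J)} .$$
*Let $J'$ be obtained from $J$ by moving those of its endpoints that are ends of $R_a$ by at most $1/\delta$. Then, again uniformly,*
$$B(J')=(1+o_{\mathbb P}(1))\,B(J)\prod_{j\in J'}\frac{P(x_j\mid z_a^*)}{P(x_j\mid z^*_{a(j)})},$$
*and the one-segment posterior of $z$ given $x_{J'}$ is within $o_{\mathbb P}(1)$ of $N_J$ in total variation.*

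Every window has $\mathbb EB(J)=1$, so plain expectations are too crude for us. Restricting them to good windows helps. The *pieces* of an arbitrary window $J$ are its non-empty intersections with the regimes. Let $J^\circ$ be a longest piece, and call $|J|-|J^\circ|$ the *overhang*. Until the end of §2.1, constants may depend on $K$ but not on $\delta$.

**Lemma 3.** *For every window $J$,*
$$\mathbb E[B(J);\text{ all pieces of }J\text{ are good}]\le C\,g(J^\circ)\,e^{-c(|J|-|J^\circ|)}.$$

*Proof.* By a change of measure, the left side equals $\int\prod_I\mathbb P_z(I\text{ good})\,p(z)\,dz$. Here $I$ ranges over the pieces, and under $\mathbb P_z$ all observations have parameter $z$.

Take a piece $I\subseteq R_a$ of length $\ell$, and put $y=z-z_a^*$ and $\psi=\min\{|y|,1\}$. The log-likelihood ratio of $z$ against $z_a^*$ on $I$ is
$$y\cdot F_a^{1/2}S(I)-\ell\big(\Psi(z)-\Psi(z_a^*)-y\cdot\nabla\Psi(z_a^*)\big).\tag{1}$$
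The bracket is at least $c|y|\psi$, because it is convex in $y$ and has positive definite Hessian at its minimum $y=0$. If $\ell\psi^2\ge C_0h(I)$ with $C_0>K$, then goodness gives $|S(I)|\le\ell\psi\sqrt{2K/C_0}$. For large $C_0$, (1) is then at most $-c\ell\psi^2$. Hence
$$\mathbb P_z(I\text{ good})\le e^{-c\ell\psi^2}\qquad\text{whenever }\ell\psi^2\ge C_0h(I).\tag{2}$$
The prior mass of $\{\psi\le\rho\}$ is at most $C\rho^d$ for every $\rho>0$. So (2) gives
$$\int\mathbb P_z(I\text{ good})\,p(z)\,dz\le Cg(I),\tag{3}$$
which settles the case of one piece.

If there are several pieces, each touches an end of its regime, so $h(I)\le1+\log(1+\log|I|)$. Let $\rho_0=\frac12\min_a|z^*_{a+1}-z^*_a|$. By (2), $\mathbb P_z(I\text{ good})\le Ce^{-c|I|}$ whenever $z$ is at least $\rho_0$ away from the true parameter of $I$.

Some piece $I'$ adjacent to $J^\circ$ has $|I'|\ge c(|J|-|J^\circ|)$. Indeed, either an adjacent piece is a whole regime, or the overhang consists of at most two adjacent pieces. Every $z$ is at least $\rho_0$ away from the true parameter of $I'$ or from that of $J^\circ$. By (3), the first case contributes at most $Ce^{-c|I'|}g(J^\circ)$. The second contributes at most $Ce^{-c|J^\circ|}$, which obeys the same bound with a smaller $c$. ∎

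For small $\delta>0$, we define a scale $s_n$ and a set $\mathcal M_\delta$ of refinements.

- If $d=1$, then $s_n\triangleq n^{r/2}$, and $\mathcal M_\delta$ consists of the refinements whose segments all have length at least $\delta n$.
- If $d=2$, then $s_n\triangleq L^{2r-1}\log L$, and $\mathcal M_\delta$ consists of the clusters with $u\in\mathcal D_\delta$.
- If $d\ge3$, then $s_n\triangleq1$, and $\mathcal M_\delta$ consists of the refinements whose changepoints all lie within $1/\delta$ of $\{\tau^*_0,\dots,\tau^*_{m^*}\}$.

For $r=0$ we set $s_n\triangleq1$ and $\mathcal M_\delta\triangleq\{\tau^*\}$. Call $\tau$ *typical* if $\|\xi\|\le1/\delta$ and $\bar\tau\in\mathcal M_\delta$. Call random variables $Y_{n,\delta}$ *negligible* if $\lim_{\delta\to0}\limsup_n\mathbb P(|Y_{n,\delta}|>\varepsilon)=0$ for every $\varepsilon>0$.

**Proposition 4.** *For all $d\ge1$ and $r\ge0$, the ratio $Z_m/(s_nB(\tau^*))$ is bounded in probability, and the contribution of atypical $\tau$ to it is negligible.*

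*Proof.* By Lemma 2, $B(\tau^*)\ge cn^{-m^*d/2}$ with probability tending to one. By Lemma 1 and Markov's inequality, it therefore suffices to bound sums of
$$M(\tau)\triangleq n^{m^*d/2}\,\mathbb E[B(\tau);\mathcal G_K]$$
for fixed $K$. The segments of $\tau$ contain independent data, so we may multiply the bounds of Lemma 3.

If $\xi_a\ne0$, the segment straddling $\tau_a^*$ extends at least $|\xi_a|$ steps to each side. So some segment has overhang at least $\|\xi\|$. In particular, all $\tau$ with $\|\xi\|>\sqrt n$ together contribute $O(e^{-c\sqrt n})$.

For the other $\tau$, let $J$ be a segment and $\bar J$ the corresponding segment of $\bar\tau$. If $J\ne\bar J$, then $\bar J$ touches an end of a regime, $J^\circ$ is within $\|\xi\|$ of one, and their lengths differ by at most $2\|\xi\|$. So in all cases $g(J^\circ)\le C(1+\|\xi\|)^Cg(\bar J)$.

Choose a longest segment of $\bar\tau$ in each regime. It has length at least $cn$, so its value of $g$ is at most $Cn^{-d/2}$. Call the other $r$ segments *minor*. We have shown that
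$$M(\tau)\le Ce^{-c\|\xi\|}\prod_{J\text{ minor in }\bar\tau}g(J).$$
The factor $e^{-c\|\xi\|}$ is summable over $\xi$. It remains to show that the sum of $\prod g(J)$ over all refinements is $O(s_n)$, and that the part outside $\mathcal M_\delta$, divided by $s_n$, vanishes as $n\to\infty$ and then $\delta\to0$. This is trivial for $r=0$. For $r\ge1$, the minor segments form *blocks*, each attached to one end of one regime. There are boundedly many patterns of blocks, and the pattern and the minor lengths $\ell_1,\dots,\ell_r$ determine the refinement.

*Case $d=1$.* A segment of length $\ell$ has $g\le C\ell^{-1/2}(1+\log(n/\ell))^{1/2}$. The sum of this bound over $\ell\le\delta n$ is at most $C\delta^{1/4}\sqrt n$ for every $\delta\le1$. Both claims follow.

*Case $d\ge3$.* A minor segment has $D(J)\le\sum_i\ell_i$. So
$$\prod g(J)\le C\Big(\log\big(2+\textstyle\sum_i\ell_i\big)\Big)^{rd/2}\prod_i\ell_i^{-d/2},$$
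which is summable over $\mathbb N^r$. Outside $\mathcal M_\delta$ we have $\sum_i\ell_i>1/\delta$, so only a tail of this series remains.

*Case $d=2$.* We always have $h(J)\le CL$, and we have $h(J)\le C\log L$ if $D(J)\le r|J|$. The latter condition holds for the first segment of a block, counted from its end, and for the longest segment of a block. So if there are two blocks, or if the first segment of the only block is shorter than another one, it holds for two different minor segments. These refinements contribute at most
$$CL^{r-2}(\log L)^2\sum_{\ell\in\{1,\dots,n\}^r}\prod_i\ell_i^{-1}\le CL^{2r-2}(\log L)^2=o(s_n).$$
The remaining refinements have one block, with $\ell_1$ maximal, and satisfy $\prod g(J)\le CL^{r-1}(\log L)\prod_i\ell_i^{-1}$. The sum of $\prod_i\ell_i^{-1}$ over them is $O(L^r)$, and the part with $u\notin\mathcal D_\delta$ is at most $(C\delta+o(1))L^r$. ∎

When $d\le2$, the matches decouple from the spare changepoints.

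**Proposition 5.** *Let $d\le2$, and let $f$ be a function on refinements with $|f|\le1$, possibly depending on $n$ and the data. Set $f(\bar\tau)=0$ when $\bar\tau$ is undefined. Then*
$$\frac1{s_n}\Big(Q_n\sum_\tau\Pi(\tau)f(\bar\tau)-\sum_{\sigma\in\mathcal M_\delta}f(\sigma)\frac{B(\sigma)}{B(\tau^*)}\Big)$$
*is negligible.*

*Proof.* The first term in the bracket is $\sum_\tau f(\bar\tau)B(\tau)/Z_{m^*}$. Since $Z_{m^*}\ge B(\tau^*)$, Proposition 4 lets us keep only typical $\tau$. For large $n$, these correspond bijectively to the pairs $(\xi,\sigma)$ with $\|\xi\|\le1/\delta$ and $\sigma\in\mathcal M_\delta$.

By Lemma 2, $B(\tau)=(1+o_{\mathbb P}(1))\Lambda(\xi)B(\sigma)$ uniformly, where $\Lambda(\xi)$ is the likelihood ratio of the changepoints $\tau^*+\xi$ against $\tau^*$ at the true parameters. Let $\Lambda_\delta=\sum_{\|\xi\|\le1/\delta}\Lambda(\xi)\ge1$. The same argument with $r=0$ shows that $Z_{m^*}/(\Lambda_\delta B(\tau^*))-1$ is negligible. So $\Lambda_\delta$ cancels. The relative errors multiply a quantity bounded by $Z_m/(s_nB(\tau^*))=O_{\mathbb P}(1)$, and are therefore negligible. ∎

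### 2.2 The limit theorems

We first treat $d=2$. For $u\in\mathcal D$, build the Cartesian tree (Vuillemin 1980) of $u_2,\dots,u_r$. Its root is the index of the largest entry, and its two subtrees are built in the same way from the entries to the left and to the right. Write $\mathrm{pa}(i)$ for the parent of $i$, and let the parent of the root be $1$. Call $A\subseteq\{2,\dots,r\}$ *closed* if $\mathrm{pa}(i)\in A\cup\{1\}$ for all $i\in A$. Define
$$V(u)\triangleq\mathrm{vol}\Big\{y_{2:r}\in[0,\infty)^{r-1}\ \Big|\ \sum_{i\in A}y_i\le\sum_{i\in A}\big(u_{\mathrm{pa}(i)}-u_i\big)\text{ for all closed }A\Big\},$$
with $V=1$ if $r=1$, and let $\kappa_r\triangleq\int_{\mathcal D}V(u)\,du$. The function $V$ is positive, bounded and continuous on $\mathcal D$, and homogeneous of degree $r-1$. We evaluate $\kappa_r$ in §2.3.

The constraints have the following meaning. Once its parent is placed, segment $i$ has about $n^{u_{\mathrm{pa}(i)}-u_i}$ essentially different positions. The total energy of a set of segments is limited by the logarithm of its number of placements.

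**Proposition 6.** *Let $d=2$ and fix an end of a regime. For $\ell\in\mathbb N^r$, let $J_1,\dots,J_r$ be consecutive windows of lengths $\ell_1,\dots,\ell_r$, running from that end into the regime. For every $\delta>0$ and every continuous $f$ on $[0,1]^r$,*
$$\frac1{s_n}\sum_{\ell:\ u\in\mathcal D_\delta}f(u)\prod_{i=1}^r\frac{e^{H(J_i)}}{\ell_i}\longrightarrow\int_{\mathcal D_\delta}f(u)V(u)\,du\qquad\text{in probability.}$$

*Proof.* We use the following theorem of Zaitsev (1998). The first $n$ partial sums of i.i.d. centred vectors with identity covariance and a finite exponential moment can be coupled with a standard Brownian motion $W$ with maximal error $O_{\mathbb P}(\log n)$. All our windows have length at least $n^\delta$ and, by Lemma 1, energy $O_{\mathbb P}(L)$ uniformly. So the coupling changes their energies by $o_{\mathbb P}(1)$ uniformly.

We may thus assume that the windows start at $0$ and that $H(J)=|X(J)|^2/2$, where $X((s,t])=(W_t-W_s)/\sqrt{t-s}$. As $W$ is planar, disjoint windows have independent standard exponential energies.

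Fix $\eta\in(0,\frac12)$ and put $\beta=\eta\delta/(10r)$. Let $\mathcal U$ be a cube of side $\beta$ and centre $v$ that meets $\mathcal D_\delta$. Then $\mathcal U\subseteq\mathcal D_{\delta/2}$, and the tree is constant on $\mathcal U$. Put
$$\lambda_i=n^{v_i+\beta/2},\qquad\gamma(A)=\sum_{i\in A}(v_{\mathrm{pa}(i)}-v_i)\ge|A|\delta/2 .$$
For $u\in\mathcal U$ we have $n^{-\beta}\lambda_i\le\ell_i\le\lambda_i$. For $\theta>0$, let $w_\theta(\ell)$ equal $\prod_ie^{H(J_i)}$ if
$$H(J_1)\le\theta\log L\qquad\text{and}\qquad\sum_{i\in A}H(J_i)\le\theta\gamma(A)L\ \text{ for all closed }A,\tag{4}$$
and $0$ otherwise. Let $Y_\theta=\sum_{\ell:\,u\in\mathcal U}w_\theta(\ell)\prod_i\ell_i^{-1}$. The factors $e^H$ cancel the exponential densities, so
$$\mu\triangleq\mathbb Ew_\theta(\ell)=\theta^rV(v)L^{r-1}\log L,\qquad\mathbb EY_\theta=(1+o(1))\,\theta^rV(v)\beta^rs_n.\tag{5}$$

*Step 1: for $\theta=1+\eta$, with probability tending to one, (4) holds for all $\ell$ with $u\in\mathcal U$.* The condition on $J_1$ follows from the law of the iterated logarithm, $\limsup_t|W_t|^2/(2t\log\log t)=1$.

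By a union bound, we may assume that all windows in $(0,n]$ have energy at most $3L$. For $i\ge2$, shrink $J_i$ to the largest subwindow $\tilde J_i$ whose endpoints are multiples of $\lfloor n^{-2\beta}\lambda_i\rfloor$. This removes two parts of length at most $n^{-\beta}\ell_i$ each, so it changes the energy by $o(1)$.

Fix a non-empty closed $A$ and enumerate the tuples $(\tilde J_i)_{i\in A}$ from the root down. The window $\tilde J_i$ has length at most $\lambda_i$. It lies within $O(\lambda_{\mathrm{pa}(i)})$ of $\tilde J_{\mathrm{pa}(i)}$, or of $0$ if $\mathrm{pa}(i)=1$. This leaves $O(n^{4\beta}\lambda_{\mathrm{pa}(i)}/\lambda_i)$ choices, so there are $O(n^{\gamma(A)+4\beta|A|})$ tuples. The windows of a tuple are disjoint, so their total energy exceeds $(1+\eta)\gamma(A)L-1$ with probability at most $CL^rn^{-(1+\eta)\gamma(A)}$. Since $4\beta|A|<\eta\gamma(A)$, a union bound finishes the step.

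*Step 2: for $\theta=1-\eta$, $Y_\theta/\mathbb EY_\theta\to1$ in probability.* We show that $\mathbb EY_\theta^2\le(1+o(1))(\mathbb EY_\theta)^2$. For two length vectors $\ell,\ell'$, define the *overlap set*
$$A=\{i\ge2\mid J_i\cap J_i'\ne\emptyset\}.$$

This set is closed. To see this, let $i\in A$ and $k=\mathrm{pa}(i)\ne1$. The indices strictly between $i$ and $k$ are descendants of $i$. So the endpoints of $J_k$ and $J_k'$ on the side of $i$ are within $2r\lambda_i$ of each other. Both windows are much longer than that, so they overlap.

Given $\ell$ and a non-empty closed $A$, we claim that
$$\#\{\ell'\text{ with overlap set }A\}\le Cn^{-\gamma(A)}\prod_{i=1}^r\lambda_i.\tag{6}$$
Let $\mathsf T_i$ be the subtree at $i$, and put
$$\Gamma_i=\prod_{j\in\mathsf T_i}\lambda_j\prod_{j\in\mathsf T_i\cap A}\frac{\lambda_j}{\lambda_{\mathrm{pa}(j)}}.$$
We show by induction that the windows $(J_j')_{j\in\mathsf T_i}$ can be placed inside a given interval of length $O(\lambda_{\mathrm{pa}(i)})$ in $O(\lambda_{\mathrm{pa}(i)}\Gamma_i)$ ways.

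- If $i\notin A$, then $\mathsf T_i\cap A=\emptyset$. Choosing a starting point and all the lengths gives the bound.
- If $i\in A$, all these windows lie within $O(\lambda_i)$ of $J_i$. Place the two subtrees of $i$, where an empty subtree stands for the corresponding endpoint of $J_i'$ and has $\Gamma=1$. This determines $J_i'$, and the number of choices is $O(\lambda_i^2\Gamma_{\rm left}\Gamma_{\rm right})=O(\lambda_{\mathrm{pa}(i)}\Gamma_i)$.

The placement of the whole tree also determines $J_1'$, which proves (6).

We also need a decoupling fact. Suppose that boundedly many vectors $X(J)$ have pairwise correlations at most $L^{-2}$. Their covariance matrix and its inverse are then $I+O(L^{-2})$. So on the region where all energies are $O(L)$, their joint density is $1+o(1)$ times that of independent vectors. The correlation of $X(J)$ and $X(J')$ is $|J\cap J'|/\sqrt{|J||J'|}$. For $J_i$ and $J'_j$ with $i\ne j$ it is at most $n^{-\delta/5}$. We now split the pairs $(\ell,\ell')$ into three classes.

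- Suppose $A\ne\emptyset$. By (4), $e^{H(J_1')}\prod_{i\in A}e^{H(J_i')}\le Ln^{\theta\gamma(A)}$ whenever $w_\theta(\ell')\neq0$. The other vectors decouple, and (4) bounds their energies by $rL$. Hence $\mathbb E[w_\theta(\ell)w_\theta(\ell')]\le L^Cn^{\theta\gamma(A)}$. By (6), the pairs with overlap set $A$ contribute at most $L^Cn^{r\beta-\eta\gamma(A)}=o(1)$ to $\mathbb EY_\theta^2$.
- Suppose $A=\emptyset$ and $|\log(\ell_1/\ell_1')|<4\log L$. Bounding $e^{H(J_1')}$ by $L^\theta$ and decoupling the rest gives $\mathbb E[w_\theta(\ell)w_\theta(\ell')]\le CL^\theta\mu^2$. These pairs carry a fraction $O((\log L)/L)$ of the sum of $\prod_i(\ell_i\ell_i')^{-1}$. As $\theta<1$, they contribute $o((\mathbb EY_\theta)^2)$.
- For all other pairs, all $2r$ vectors decouple, and $\mathbb E[w_\theta(\ell)w_\theta(\ell')]=(1+o(1))\mu^2$.

Chebyshev's inequality finishes the step.

*Step 3: summing over cubes.* Cover $\mathcal D_\delta$ by cubes of a grid of side $\beta$. By Step 1, with probability tending to one, the untruncated sum over each cube equals its $Y_{1+\eta}$. By (5), the non-negative differences $Y_{1+\eta}-Y_{1-\eta}$ have total expectation $O(\eta)s_n$. By Step 2, $Y_{1-\eta}/s_n\to(1-\eta)^rV(v)\beta^r$ for each cube. Now apply Markov's inequality and let $\eta\to0$. The Riemann sums converge to the stated integral, because $fV$ is continuous and the cubes meeting the boundary of $\mathcal D_\delta$ have vanishing total volume. ∎

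**Theorem 7.** *Let $d=2$. Then*
$$\frac{Q_n}{(\log n)^{2r-1}\log\log n}\longrightarrow2\kappa_r\sum_{a=1}^{m^*}\omega_a^r\qquad\text{in probability.}$$
*The posterior probability that $\bar\tau$ is a cluster tends to one in probability. The joint posterior law of its regime, its end and its exponents $u$ converges weakly, in probability, to the product law under which*

- *regime $a$ has probability $\omega_a^r/\sum_b\omega_b^r$;*
- *each of the two ends has probability $1/2$;*
- *$u$ has density $V/\kappa_r$ on $\mathcal D$, and in particular $u_1\sim\mathrm{Beta}(2r-1,1)$.*

*Proof.* Let $\sigma\in\mathcal M_\delta$ be a cluster in $R_a$, and let $J$ be its remaining long segment in $R_a$. It omits at most $rn^{1-\delta}$ steps of $R_a$. By Kolmogorov's maximal inequality, $S(J)-S(R_a)=o_{\mathbb P}(\sqrt n)$ uniformly. So Lemma 2 gives $B(J)/B(R_a)\to1$ and
$$\frac{B(\sigma)}{B(\tau^*)}=(1+o_{\mathbb P}(1))\,\omega_a^r\prod_{i=1}^r\frac{e^{H(J_i)}}{\ell_i},$$
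both uniformly. Apply Propositions 5 and 6 to a continuous function $f(u)$ of the clusters at one end of $R_a$, and let $\delta\to0$. We find that $Q_n/s_n$ times the posterior integral of $f$ over these clusters tends to $\omega_a^r\int_{\mathcal D}fV$. By Proposition 4, the $\tau$ that do not give clusters contribute $o_{\mathbb P}(1)$ to $Q_n/s_n$.

Taking $f=1$ and summing over the $2m^*$ ends gives the limit of $Q_n/s_n$. Dividing by it gives the posterior limit. By the homogeneity of $V$, the density of $u_1$ is proportional to $u_1^{2r-2}$. ∎

For $d=1$ the limit is random. Let $W$ be a standard Brownian motion, and split $[0,1]$ into consecutive intervals $I_a^*$ of lengths $\alpha_a$. For $I=(s,t]\subseteq I_a^*$, put $W(I)=W_t-W_s$ and $\phi(I)=\omega_a|I|^{-1/2}e^{W(I)^2/(2|I|)}$. For $0<t_1<\dots<t_r<1$, let
$$\Phi(t_{1:r})\triangleq\prod_I\phi(I)\Big/\prod_a\phi(I_a^*),$$
where $I$ ranges over the intervals into which the $t_i$ cut the $I_a^*$.

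**Theorem 8.** *(i) Let $d=1$. Then $0<\int\Phi<\infty$ almost surely. The ratio $Q_n/n^{r/2}$ and the posterior law of the spare changepoints divided by $n$ converge jointly in distribution to $\int\Phi$ and the random law with density $\Phi/\int\Phi$.*

*(ii) Let $d\ge3$. Then $Q_n$ converges in distribution to a positive finite random variable. For every $k_n\to\infty$, the posterior probability that all changepoints lie within $k_n$ of $\{\tau_0^*,\dots,\tau^*_{m^*}\}$ tends to one in probability.*

*Proof.* (i) Let $f$ be a continuous function of the rescaled spare changepoints. By Lemma 2, $s_n^{-1}\sum_{\sigma\in\mathcal M_\delta}f(\sigma)B(\sigma)/B(\tau^*)$ is, up to $o_{\mathbb P}(1)$, a Riemann sum for the integral of $f\Phi$ over the region where all intervals have length at least $\delta$. In this sum, $W$ is replaced by the rescaled partial sums of the standardised observations. Donsker's theorem gives convergence in distribution to that integral, jointly for finitely many $f$ and $\delta$.

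For $f=1$, the integrals increase to $\int\Phi$ as $\delta\to0$. They are Cauchy in probability by Proposition 4, so $\int\Phi$ is finite. By Proposition 5, the truncation error is negligible, so we may let $\delta\to0$ (Billingsley 1999, Theorem 3.2).

(ii) For fixed $\delta$, the typical $\tau$ are indexed by a finite set of positions relative to $\tau^*$ that does not depend on $n$. Each has $m^*$ long segments, which are perturbations of the regimes as in Lemma 2. So $B(\tau)/B(\tau^*)$ is $1+o_{\mathbb P}(1)$ times a positive function of the observations within $1/\delta$ of $\tau^*$. The joint law of these observations does not depend on $n$.

Thus the typical parts of $Z_m/B(\tau^*)$ and $Z_{m^*}/B(\tau^*)$ converge jointly in distribution to partial sums of two positive series. As in (i), Proposition 4 shows that both series are finite and that we may let $\delta\to0$. This proves the first claim. Since $B(\tau^*)/Z_m=O_{\mathbb P}(1)$, Proposition 4 also shows that the posterior mass of atypical $\tau$ is negligible, which gives the second. ∎

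### 2.3 Computation of the constant $\kappa_r$

Theorem 7 leaves $\kappa_r$ as an integral of polytope volumes over binary trees. Splitting the tree at its root gives a closed form.

**Proposition 9.**
$$\sum_{r\ge1}\kappa_rt^{2r-1}=\sqrt2\tan\frac t{\sqrt2}=t+\frac{t^3}6+\frac{t^5}{30}+\frac{17t^7}{2520}+\cdots.$$

*Proof.* Take $q$ heights $u_i\in(0,t)$ and $q$ numbers $y_i\ge0$, and hang the Cartesian tree of the heights from a parent of height $t$. Define the *deficit*
$$\Delta=\max_{A\text{ closed}}\sum_{i\in A}\big(y_i-u_{\mathrm{pa}(i)}+u_i\big),$$
which is non-negative because $A$ may be empty. For $b\ge0$, let $G_q(t,b)$ be the volume of $\{(u,y)\mid\Delta\le b\}$, with $G_0=1$. Then $\kappa_r=\int_0^1G_{r-1}(t,0)\,dt$.

Suppose that the root has height $s$ and number $y$, and that its subtrees, hung from height $s$, have deficits $\Delta'$ and $\Delta''$. Then
$$\Delta=\max\{0,\ y+\Delta'+\Delta''-(t-s)\}.\tag{7}$$
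Put $x=b+t-s$. The set of $y\ge0$ with $\Delta\le b$ has length $\int_0^x\mathbf 1[\Delta'\le v]\,\mathbf 1[\Delta''\le x-v]\,dv$. Summing over the position of the root gives
$$G_q(t,b)=\sum_{j+k=q-1}\int_0^t\!\!\int_0^{b+t-s}G_j(s,v)\,G_k(s,b+t-s-v)\,dv\,ds .$$
So $G_q$ is a homogeneous polynomial of degree $2q$, and $G=\sum_qG_q$ satisfies
$$G(0,b)=1,\qquad(\partial_t-\partial_b)G(t,b)=\int_0^bG(t,v)\,G(t,b-v)\,dv.\tag{8}$$
These equations have a unique formal power-series solution, since they determine the coefficients of $t^0,t^1,\dots$ in turn.

Let $\varphi(t)=\sqrt2\tan(t/\sqrt2)$, so that $\varphi(0)=0$, $\varphi'(0)=1$ and $\varphi''=\varphi\varphi'$. The function $\varphi'(t)e^{b\varphi(t)}$ satisfies the initial condition and makes both sides of the second equation equal to $b\varphi'^2e^{b\varphi}$. Hence $G(t,0)=\varphi'(t)$, and integrating term by term proves the claim. ∎

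## 3 Inferring Segment Parameters

We now ask whether spare changepoints affect inference about a real regime. Fix $t$ in the interior of $I_a^*$, and let $z(t)$ be the parameter of the fitted segment containing step $\lceil tn\rceil$. If the true changepoints were known, its posterior would be asymptotically $N_{R_a}$, by Lemma 2.

**Theorem 10.** *For every $r\ge1$, the total variation distance between the posterior of $z(t)$ and $N_{R_a}$ tends to zero in probability if and only if $d\ge2$.*

*Proof.* By Proposition 4 and Theorems 7 and 8, the posterior mass of atypical $\tau$ is negligible. Given a typical $\tau$, Lemma 2 shows that the posterior of $z(t)$ is uniformly close to $N_J$, where $J$ is the segment of $\bar\tau$ containing $\lceil tn\rceil$.

If $d\ge2$, then $J$ is $R_a$ with at most $rn^{1-\delta}$ steps removed from its ends. So $|J|/|R_a|\to1$ and $S(J)-S(R_a)=o_{\mathbb P}(\sqrt n)$ uniformly. Thus $N_J$ and $N_{R_a}$ are within $o_{\mathbb P}(1)$ in total variation.

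If $d=1$, consider the posterior of $\sqrt{nF_a}\,(z(t)-z_a^*)$. Repeat the proof of Theorem 8(i), with $f$ the integral of a bounded continuous function under the rescaled $N_J$. It shows that this posterior converges in distribution to a mixture of the laws $\mathrm{Normal}(W(I)/|I|,\,1/|I|)$. Here $I\subseteq I_a^*$ is the interval containing $t$ when $t_{1:r}$ is drawn from $\Phi/\int\Phi$. Since $\Phi>0$, the event $|I|<\alpha_a$ has positive weight. So the mixture almost surely has variance greater than $1/\alpha_a$, possibly infinite. The rescaled $N_{R_a}$ converges jointly to a law with variance $1/\alpha_a$, so the distance cannot tend to zero. ∎

This has a curious consequence for Gaussian data in which only the mean changes and the variance is known. With a spare changepoint, the model that uses the known variance has $d=1$, and its posterior for the mean remains more spread out than the known-changepoint posterior. The model that needlessly fits a variance to every segment has $d=2$. Since the Fisher information in $(\mu,\sigma)$ is diagonal, that model recovers the known-changepoint, known-variance posterior for the mean.

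We can also describe the distribution that Lim et al. sample, the posterior of $z_{1:m}$ with the changepoints marginalised. There are $\binom{m-1}{m^*-1}$ ways to pad $z^*_{1:m^*}$ to length $m$ by repeating entries, and each can reproduce the law of the data exactly. At $d=2$ only $m^*$ of them survive. Let $\zeta_a$ be the padding in which $z_a^*$ is repeated $r+1$ times and every other entry occurs once.

**Theorem 11.** *If $d=2$, the posterior of $z_{1:m}$ converges weakly, in probability, to the law that gives mass $\omega_a^r/\sum_b\omega_b^r$ to $\zeta_a$.*

*Proof.* Given a typical $\tau$, each $z_i$ has posterior close to $N_J$ for the corresponding segment $J$ of $\bar\tau$. As $|J|\ge n^\delta$ and $H(J)=O_{\mathbb P}(L)$ uniformly, $N_J$ concentrates at the true parameter of the regime containing $J$. The claim now follows from Theorem 7. ∎

For Gaussian segments with prior density $p(\mu,\sigma)$, we have $\omega_a=\sqrt2\,\pi\,(\sigma_a^*)^2\,p(\mu_a^*,\sigma_a^*)$. The limiting probability that a regime hosts the spare changepoints therefore depends on neither its length nor the realised noise.

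## 4 Related Work and Conclusion

**Related work.** The closest result we know is due to Lian (2010), who treats Gaussian means with known variance. He proves that the posterior selects the correct number of changepoints and, given that number and a minimum segment length, that the levels are asymptotically normal. His argument bounds the evidence of larger models from above. We obtain its exact asymptotics and the posterior inside those models, in every dimension and with no minimum length. Du, Kao and Kou (2016) prove consistency of a marginal-likelihood estimator, and Shimizu (2022) proves a Bernstein–von Mises theorem for regression with one true break. Zhang and Siegmund (2007) and Hannart and Naveau (2012) approximate Bayes factors to derive selection criteria. That a maximum-likelihood changepoint drifts to the ends of a series with no change is classical (Csörgő and Horváth 1997). We know of no earlier version of the dimension threshold for this posterior, the clustering, or the critical rate.

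Our question parallels that of Rousseau and Mengersen (2011) for overfitted mixtures, where the fate of the extra components depends on how the Dirichlet parameter compares with $d/2$. Van Havre et al. (2016) study it for hidden Markov models.

Several of our tools are borrowed. Lemma 1 is a multiscale bound in the style of Dümbgen and Spokoiny (2001). Energy constraints indexed by subsets, handled by a truncated second moment, come from generalised random energy models (Derrida 1985; Bolthausen and Kistler 2006). Recursion (7) is a variant of that of Derrida and Retaux (2014), and equations of the form (8) and their exponential solutions appear in their work and in Hu, Mallein and Pain (2020). What we add is that a changepoint posterior is governed by these structures.

**Conclusion.** Spare changepoints are asymptotically harmless to inference about the real regimes exactly when a segment has at least two parameters. With two parameters, they form a single cluster with an explicit limit law. Our results assume fixed $r$, uniform weights and independent exponential-family observations, and they concern the posterior rather than the speed of any sampler. At $d=2$, our bound on the competing configurations is smaller than the main term only by a factor of order $\log\log n/\log n$, so the limit should not be read as a numerical prediction for short series. How fast $r$ may grow with $n$ before Theorem 10 fails for $d\ge2$ remains open.

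## References

Billingsley, P. 1999. *Convergence of Probability Measures*, 2nd ed. Wiley.

Bolthausen, E., and Kistler, N. 2006. On a nonhierarchical version of the generalized random energy model. *Ann. Appl. Probab.* 16.

Csörgő, M., and Horváth, L. 1997. *Limit Theorems in Change-Point Analysis*. Wiley.

Derrida, B. 1985. A generalization of the random energy model which includes correlations between energies. *J. Physique Lett.* 46.

Derrida, B., and Retaux, M. 2014. The depinning transition in presence of disorder: a toy model. *J. Stat. Phys.* 156.

Du, C.; Kao, C.-L. M.; and Kou, S. C. 2016. Stepwise signal extraction via marginal likelihood. *J. Amer. Statist. Assoc.* 111.

Dümbgen, L., and Spokoiny, V. G. 2001. Multiscale testing of qualitative hypotheses. *Ann. Statist.* 29.

Hannart, A., and Naveau, P. 2012. An improved Bayesian information criterion for multiple change-point models. *Technometrics* 54.

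Hu, Y.; Mallein, B.; and Pain, M. 2020. An exactly solvable continuous-time Derrida–Retaux model. *Comm. Math. Phys.* 375. arXiv:1811.08749.

Lian, H. 2010. Posterior convergence and model estimation in Bayesian change-point problems. *Electron. J. Statist.* 4. arXiv:0808.2700.

Lim, H.; Che, G.; Lee, W.; and Yang, H. 2020. Differentiable algorithm for marginalising changepoints. *AAAI*. arXiv:1911.09839.

Rousseau, J., and Mengersen, K. 2011. Asymptotic behaviour of the posterior distribution in overfitted mixture models. *J. R. Stat. Soc. B* 73.

Shimizu, K. 2022. Asymptotic properties of Bayesian inference in linear regression with a structural break. arXiv:2201.07319.

van Havre, Z.; Rousseau, J.; White, N.; and Mengersen, K. 2016. Overfitting hidden Markov models with an unknown number of states. arXiv:1602.02466.

Vuillemin, J. 1980. A unifying look at data structures. *Comm. ACM* 23.

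Zaitsev, A. Yu. 1998. Multidimensional version of the results of Komlós, Major and Tusnády for vectors with finite exponential moments. *ESAIM Probab. Stat.* 2.

Zhang, N. R., and Siegmund, D. O. 2007. A modified Bayes information criterion with applications to the analysis of comparative genomic hybridization data. *Biometrics* 63.

## Appendix

### Proof of Lemma 1

Since $\mathcal Z$ is open, the summands of $S$ have a finite exponential moment. Doob's inequality, applied to each coordinate, gives the maximal Bernstein bound: for a window $I$ inside a regime,
$$\mathbb P\Big(\max_{J\subseteq I}|S(J)|\ge y\Big)\le C\exp\big(-c\min\{y^2/|I|,\ y\}\big).$$
Group the windows by their regime, their nearer end, and the integers $j\ge0$ and $i\ge1$ with $2^j\le|J|<2^{j+1}$ and $i2^j\le D(J)<(i+1)2^j$. The windows of one group lie in an interval of length at most $3\cdot2^j$. They satisfy $h(J)\ge ch_{ij}$, where
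$$h_{ij}=1+\log i+\log\big(1+\min\{j,\ \log_2n-j\}\big).$$
A window that is not good has $|J|>Kh(J)$ and $|S(J)|^2>2K|J|h(J)$. Hence
$$|S(J)|\ge\max\big\{\sqrt{cK2^jh_{ij}},\ cKh_{ij}\big\}.$$
So the group contains such a window with probability at most $Ce^{-cKh_{ij}}$, with constants independent of $K$. For large $K$, the sum over all groups is at most $Ce^{-cK}$, uniformly in $n$. ∎

### Proof of Lemma 2

By Lemma 1, it suffices to work on $\mathcal G_K$ for fixed $K$. Let $\ell=|J|\ge n^\delta$. For large $n$, goodness gives $|S(J)|\le C\sqrt{\ell L}$. On the ball $|y|\le\ell^{-2/5}$, the log-likelihood ratio (1) equals
$$y\cdot F_a^{1/2}S(J)-\tfrac\ell2\,y\cdot F_ay+O(\ell^{-1/5}),$$
and $p(z_a^*+y)=(1+o(1))p(z_a^*)$. This ball carries $1-o(1)$ of the mass of $N_J$. So the integral over the ball is $(1+o(1))\,\omega_a\ell^{-d/2}e^{H(J)}$, and on the ball the normalised integrand is $1+o(1)$ times the density of $N_J$.

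The function (1) is concave, vanishes at $y=0$, and is at most $-c\ell^{1/5}$ on the boundary of the ball. It therefore obeys the same bound outside the ball. Since $p$ integrates to one, the outside contributes at most $e^{-c\ell^{1/5}}=o(\ell^{-d/2})$. This proves the claims for $J$.

Passing to $J'$ adds or removes observations from a set of bounded size that does not depend on $J$. Factor out the value of the integrand's likelihood ratio at $z=z_a^*$, which is the product in the statement. The remaining log-likelihood ratio is still concave and vanishes at $y=0$. On the ball it differs from (1) by $O_{\mathbb P}(|y|)=o_{\mathbb P}(1)$, uniformly in $J$. The preceding argument therefore applies to it unchanged. ∎
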